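# Secretive Coded Caching with Shared Caches and Unit Keys Placed Before Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secretive shared-cache scheme of Meel and Rajan, each user receives a key of the size of one file after the user-to-cache association is known. We study the cost of removing this extra placement phase. We consider $N\ge3$ files, $\Lambda\ge 2$ helper caches and $K=\Lambda L$ users with $L\ge2$, under zero error, perfect secrecy and user caches of one file. All corner rates of Meel and Rajan remain achievable, for every association, if the helper memory is sized for $N+K-1$ files instead of $N$. We also prove lower bounds that allow arbitrary nonlinear schemes. If up to $\ell$ users may join a helper, the least helper memory that serves evenly spread users at the minimum rate $L$ lies between $(\Lambda-1)(N+\ell-L-3)$ and $(\Lambda-1)(N+\ell-L-1)$. For $N\ge K$, removing the phase therefore costs less than a factor of 2 in helper memory relative to their scheme, and no smaller constant suffices. When every association is allowed, our rate is within a factor of 8 of optimal at every memory, for each profile in which no helper has exactly one user.

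## I. Introduction

Coded caching [1] fills caches before the demands are known, so that one broadcast can later serve several users. In *secretive* coded caching [2], a user must also learn nothing about the files it did not request. The caches then hold secret shares of the files, and the transmissions are protected by keys.

Parrinello, Ünsal and Elia [3] studied networks in which several users share a helper cache. There, all placement is finished before the users join the helpers. Meel and Rajan [4] added secrecy to this network and changed the model in two ways. Each user has a private cache of one file, and the server fills it in an additional phase, after learning the association. Peter, Namboodiri and Rajan [5] reduced the subpacketization, derived a cut-set bound, and proved that the private cache is necessary. For dedicated caches, Fang, Liu and Kang found the end points of the optimal tradeoff [6] and the tradeoff for three users [7].

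Both [4] and [5] keep the additional phase. It requires a private transfer of a whole file's worth of key to every user, after the users have joined their helpers. We have found no earlier analysis of whether it is needed. A related question arises in secure summation, where Zhao and Sun [10] determined the key size needed when the participating users are chosen after the keys are issued. That model has no helper caches. Here the key size stays at its minimum, and the cost falls on the helpers.

The cost has a simple source. If any users may end up at the same helper, secrecy forces their unit keys to be independent. A helper must then be able to recover the demanded files masked by whichever keys arrive, so the keys act as further library files. Our contributions are as follows.

- We achieve the rates of [4] without the additional phase, using the helper memory of a library of $N+K-1$ files (Theorem 1).
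- At the minimum rate, we determine the necessary library size to within two files, for every limit $\ell$ on the number of users per helper (Theorem 2).
- With no such limit and evenly spread users, we determine the optimal memory to within $3K$ for all rates up to $K/(\Lambda-1)$. The relative error is $O(1/\Lambda)$ (Theorem 3).
- With no such limit, we determine the optimal rate within a factor of 8 at every memory, provided no helper has exactly one user (Theorem 4).

We use several earlier ideas. The sharing and multicast pattern are those of [1]–[4], and delivering linear combinations of files by this pattern is studied in [9]. Storing differences of files comes from [6]. Lemma 1 and the entropy count in Lemma 2 adapt the end-point arguments of [6], and Lemma 3 uses the enhanced cut-set method of [8]. The new step in the converse is to vary the association along with the demands, so that keys are counted along with files.

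Section II describes the model, Section III the schemes, and Section IV the results and lower bounds. Section V concludes.

## II. Problem Setup

The server has $N\ge3$ independent uniform files $W=(W^1,\dots,W^N)$ of $B$ bits each. Sizes and entropies are measured in units of $B$ bits. There are $\Lambda\ge2$ helpers and $K=\Lambda L$ users, where $L\ge2$ is an integer. An integer $\ell$ with $L\le\ell\le K$ limits the number of users at a helper. The case $\ell=K$ imposes no limit. The system has three phases.

a) *Placement.* The server stores $Z_\lambda$ at helper $\lambda$ and a key $T_k$ at user $k$, with $H(Z_\lambda)\le M$ and $H(T_k)\le1$. The joint distribution of these variables and the files is arbitrary.

b) *Association.* The users are partitioned into sets $\mathcal U_1,\dots,\mathcal U_\Lambda$ of size at most $\ell$, and the server learns the partition. The sizes in nonincreasing order form the profile $\mathcal L=(\mathcal L_1,\dots,\mathcal L_\Lambda)$. We write $K_j=\mathcal L_1+\dots+\mathcal L_j$, with $K_0=0$, and $\mathcal L_{\rm unif}=(L,\dots,L)$.

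c) *Delivery.* Given the demands $\mathbf d\in[N]^K$, the server broadcasts $X$, a possibly randomized function of the files and the placement.

For every allowed association, every $\mathbf d$, and every $k\in\mathcal U_\lambda$, we require

$$H(W^{d_k}\mid Z_\lambda,T_k,X)=0, \tag{1}$$

$$I(W^{[N]\setminus d_k};Z_\lambda,T_k,X)=0. \tag{2}$$

The rate $R(\mathcal L)$ is the largest size of $X$ over all associations with profile $\mathcal L$. As in [5], the maximum also ranges over all demands, including repeated ones.

We use two optimal quantities, with infima taken over all schemes and file sizes. First, $M^*_\ell(R)$ is the infimum of $M$ subject to $R(\mathcal L_{\rm unif})\le R$. Second, $R^*(M,\mathcal L)$ is the infimum of $R(\mathcal L)$ at memory $M$ when $\ell=K$. In both definitions, the other allowed associations must be served, but their rates are unconstrained.

The model differs from [4] in two respects.

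- The keys are fixed before the association.
- We allow $N<K$. The scheme of [4] also works in this range.

For $t\in\{0,\dots,\Lambda-1\}$, the scheme of [4] uses $M=Nt/(\Lambda-t)$ and has rate

$$R^s_t(\mathcal L)=\sum_{r=1}^{\Lambda-t}\mathcal L_r\,\frac{\binom{\Lambda-r}{t}}{\binom{\Lambda-1}{t}}. \tag{3}$$

In particular, $R^s_t(\mathcal L_{\rm unif})=K/(t+1)$ and $R^s_{\Lambda-1}(\mathcal L)=\mathcal L_1$.

## III. Proposed Scheme

All fields have characteristic 2. Put $D^n=W^n+W^1$, so that $D^1=0$. We begin with an example.

*Example 1.* Let $N=K=4$ and $\Lambda=2$. Draw independent uniform $F_1,\dots,F_4$, and give user $k$ the key $T_k=F_k+W^1$. Split each $x\in\{D^2,D^3,D^4,F_1,\dots,F_4\}$ randomly as $x=S_1(x)+S_2(x)$. Helper $\lambda$ stores the shares $S_\lambda(x)$, so $M=7$.

User $k$ needs $G_k=D^{d_k}+F_k=W^{d_k}+T_k$, whose shares are obtained by linearity. For the association $\{1,3\},\{2,4\}$, the server sends $S_2(G_1)+S_1(G_2)$ and $S_2(G_3)+S_1(G_4)$. For $\{1,2,3\},\{4\}$, it sends $S_2(G_1)+S_1(G_4)$, $S_2(G_2)$ and $S_2(G_3)$. The rates are 2 and 3, as in [4], and the keys are the same in both cases.

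### A. When $t\in\{0,\dots,\Lambda-1\}$

This scheme serves every association. A file consists of $\binom{\Lambda-1}{t}$ symbols of a sufficiently large field.

*1) Placement of keys.* Draw independent uniform $F_1,\dots,F_K$ of the size of a file, independently of $W$. Set $T_k=F_k+W^1$.

*2) File encoding.* The virtual library consists of $D^2,\dots,D^N,F_1,\dots,F_K$. Append $\binom{\Lambda-1}{t-1}$ fresh uniform symbols to each virtual file $x$ (none if $t=0$), and multiply by a fixed square Cauchy matrix. The result is a share vector $S(x)=(S_{\mathcal T}(x))$, indexed by the $t$-subsets $\mathcal T\subseteq[\Lambda]$. Every square submatrix of a Cauchy matrix is invertible. Hence $S(x)$ determines $x$, while any $\binom{\Lambda-1}{t-1}$ shares are uniform and independent of $x$. Put $S(D^1)=0$.

*3) Placement of shares.* Helper $\lambda$ stores $S_{\mathcal T}(x)$ for every virtual file $x$ and every $\mathcal T\ni\lambda$.

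*4) Transmission of messages.* Let $G_k=D^{d_k}+F_k=W^{d_k}+T_k$ and $S(G_k)=S(D^{d_k})+S(F_k)$. Write $\mathcal U_\lambda(j)$ for the $j$th user of helper $\lambda$. For each $(t+1)$-set $\mathcal Q\subseteq[\Lambda]$ and each $j\le\max_{\lambda\in\mathcal Q}|\mathcal U_\lambda|$, send

$$\sum_{\lambda\in\mathcal Q:\ |\mathcal U_\lambda|\ge j} S_{\mathcal Q\setminus\lambda}\big(G_{\mathcal U_\lambda(j)}\big). \tag{4}$$

### B. A Smaller Placement When $t=\Lambda-1$

This scheme uses the limit $\ell$. It also saves $L$ virtual files, because that much key material can be added to the broadcast directly. Regard a file as an element of $\mathbb F_{2^B}$, and choose distinct $z_1,\dots,z_K$ in this field.

*1) Placement of keys.* Draw a uniform polynomial of degree less than $\ell$, independently of $W$, and write it as $f(z)=e(z)+z^LF(z)$ with $\deg e<L$. Set $T_k=f(z_k)+W^1$.

*2) Placement of shares.* The virtual library consists of $D^2,\dots,D^N$ and the $\ell-L$ coefficients of $F$. Split each virtual file, with fresh randomness, into $\Lambda$ additive shares. Helper $\lambda$ stores all shares except the $\lambda$th ones. Thus $Z_\lambda$ is independent of $(W,f)$.

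*3) Transmission of messages.* The quantity $G'_k=D^{d_k}+z_k^LF(z_k)$ is a linear combination of virtual files, and

$$G'_k+e(z_k)=W^{d_k}+T_k. \tag{5}$$

Let $G'_{k,\lambda}$ be the same combination of their $\lambda$th shares. Let $P_\lambda$ be the polynomial of degree less than $|\mathcal U_\lambda|$ with $P_\lambda(z_k)=G'_{k,\lambda}$ for all $k\in\mathcal U_\lambda$. For an idle helper, $P_\lambda=0$. The server sends the coefficients of

$$X(z)=e(z)+\sum_{\lambda=1}^{\Lambda}P_\lambda(z). \tag{6}$$

### C. Calculation of Rate

Scheme A uses $M=(N+K-1)t/(\Lambda-t)$. Order the helpers by nonincreasing load. There are $\binom{\Lambda-r}{t}$ sets $\mathcal Q$ whose first helper is $r$, and each contributes $\mathcal L_r$ symbols. The rate is therefore (3).

Scheme B uses $M=(\Lambda-1)(N+\ell-L-1)$. Since $L\le\mathcal L_1$, the polynomial (6) has degree less than $\mathcal L_1$, and the rate is $\mathcal L_1$.

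*Example 2.* Take $N=K=30$ and $\Lambda=6$. The scheme of [4] reaches rate $\mathcal L_1$ with $M=150$. Scheme B reaches it with $M=270$ when $\ell=30$, and with $M=170$ when $\ell=10$. Theorem 2 will show that at least 260 and 160, respectively, are necessary.

### D. Proof of Correctness

In both schemes, $(Z_\lambda,X)$ determines $W^{d_k}+T_k$ for every $k\in\mathcal U_\lambda$.

In Scheme A, helper $\lambda\in\mathcal Q$ knows every term of (4) except its own. It thus obtains all the shares of $G_k$ that it cannot compute from its cache.

In Scheme B, helper $\lambda$ can compute $P_\nu$ for every $\nu\ne\lambda$. It subtracts these from (6), evaluates at $z_k$, and adds the other shares of $G'_k$. This gives (5).

The user then removes $T_k$, which proves (1).

### E. Proof of Secrecy

By the preceding subsection, $T_k$ is a function of $(Z_\lambda,X,W^{d_k})$. To prove (2), it is therefore enough to show that $(Z_\lambda,X)$ is independent of $W$.

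In Scheme A, the vectors $S(F_k)$ are independent and uniform, and are independent of the files and of the vectors $S(D^n)$. The same is then true of the vectors $S(G_k)$. The pair $(Z_\lambda,X)$ is a function of the $S(G_k)$ and of the shares of the $D^n$ stored at $\lambda$. These are jointly independent of $W$.

In Scheme B, given $Z_\lambda$, the broadcast is equivalent to $e+P_\lambda$. There are two cases.

- If $|\mathcal U_\lambda|\le L$, then $e$ masks $P_\lambda$ completely.
- If $|\mathcal U_\lambda|>L$, then $e+P_\lambda$ is determined by its values at $z_k$, $k\in\mathcal U_\lambda$, and hence by $Z_\lambda$ and $(W^{d_k}+T_k)_{k\in\mathcal U_\lambda}$. Since $|\mathcal U_\lambda|\le\ell$, this vector is uniform and independent of $(W,Z_\lambda)$.

In both cases $(Z_\lambda,X)$ is independent of $W$.

## IV. Main Results

All statements concern the model of Section II, in which $N\ge3$, $K=\Lambda L$, $L\ge2$, and each user cache holds one file.

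**Theorem 1.** *For each $t\in\{0,\dots,\Lambda-1\}$, a single placement with $M=(N+K-1)t/(\Lambda-t)$ achieves $R^s_t(\mathcal L)$ for every association. A single placement with $M=(\Lambda-1)(N+\ell-L-1)$ achieves rate $\mathcal L_1$ for every association with $\mathcal L_1\le\ell$.*

*Proof.* These are Schemes A and B. ∎

For the lower bounds, call a broadcast *mixed at $\lambda$* if the users at helper $\lambda$ request at least two different files.

**Lemma 1.** *Every scheme has the following properties.*

*(a) If $X$ is mixed at $\lambda$ and $k\in\mathcal U_\lambda$, then, given $(Z_\lambda,X)$, each of $T_k$ and $W^{d_k}$ determines the other.*

*(b) For every helper $\lambda$ and every set $\mathcal A$ of at most $\ell$ users, $H(W,T_{\mathcal A}\mid Z_\lambda)=N+|\mathcal A|$. That is, these files and keys are independent of each other and of $Z_\lambda$, and each has entropy 1.*

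*(c) If $X$ is mixed at $\lambda$, then*

$$H\big(X\mid Z_\lambda,(W^{d_k},T_k)_{k\in\mathcal U_\lambda}\big)\le H(X)-|\mathcal U_\lambda|. \tag{7}$$

*In particular, $R(\mathcal L)\ge\mathcal L_1$.*

*Proof.* (a) Some user at $\lambda$ requests a file other than $W^{d_k}$. Applying (2) to that user gives $H(W^{d_k}\mid Z_\lambda,X)=1$. By (1), $T_k$ determines $W^{d_k}$ given $(Z_\lambda,X)$. Therefore

$$H(T_k\mid Z_\lambda,X,W^{d_k})=H(T_k\mid Z_\lambda,X)-1\le0.$$

(b) We may assume $|\mathcal A|=\ell$. Choose an allowed association with $\mathcal U_\lambda=\mathcal A$. Fix $k\in\mathcal A$ and distinct file indices $a,b$. Let user $k$ request $b$, and let the other users in $\mathcal A$ request $a$. By (1) and (2) for one of those other users, $(Z_\lambda,X,W^a)$ is independent of $W^{[N]\setminus a}$. Hence

$$H(W^n\mid Z_\lambda,X,W^{[N]\setminus n})=1\qquad(n\ne a). \tag{8}$$

Given $n$, first choose $a,b\ne n$, which is possible since $N\ge3$. By (a), the conditioning variables in (8) determine $T_{\mathcal A}$. Thus

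$$H(W^n\mid Z_\lambda,T_{\mathcal A},W^{[N]\setminus n})=1. \tag{9}$$

Next choose $b=n$. The conditioning variables in (8) now determine $T_{\mathcal A\setminus k}$, and together with $T_k$ they determine $W^n$. Thus

$$H(T_k\mid Z_\lambda,T_{\mathcal A\setminus k},W^{[N]\setminus n})\ge1.$$

By (9), adding $W^n$ to the conditioning does not reduce this entropy.

Each of the $N+\ell$ variables therefore has entropy 1 given all the others and $Z_\lambda$. The chain rule proves (b).

(c) Condition on $Z_\lambda$ and the files requested at $\lambda$. By (a), $X$ determines $T_{\mathcal U_\lambda}$, whose conditional entropy is $|\mathcal U_\lambda|$ by (b). This gives (7). Since $\mathcal L_1\ge2$, a broadcast can be mixed at the busiest helper, and so $R(\mathcal L)\ge\mathcal L_1$. ∎

The next lemma is the main converse. We construct broadcasts that reveal new files and keys to one helper at a time, while every other helper sees only a fixed small set.

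**Lemma 2.** *Let the positive integer $g$ divide both $L$ and $\ell$, with $\ell\ge L+g$. Put*

$$p=N+\ell-L-g-2,\qquad q=\frac{\ell-L-g}{g}+\Big\lceil\frac{N-2}{L}\Big\rceil .$$

*Every scheme with $R(\mathcal L_{\rm unif})\le L+\epsilon$ satisfies*

$$M\ge(\Lambda-1)p-\Big[\binom{\Lambda}{2}q+2\Lambda\Big]\epsilon. \tag{10}$$

*Proof.* Helper indices are taken modulo $\Lambda$. Fix a *base association* with sets $\mathcal A_1,\dots,\mathcal A_\Lambda$ of size $L$. Divide each set into blocks of $g$ users, and distinguish one block $\mathcal B_\lambda\subseteq\mathcal A_\lambda$.

For each helper $\lambda$, choose $(\ell-L)/g$ *guest blocks* belonging to other helpers, one of which is $\mathcal B_{\lambda-1}$. Define two collections of variables:

- $I_\lambda$ consists of all files and the keys of $\mathcal A_\lambda$ and its guest blocks.
- $C_\lambda$ consists of $W^1,W^2$ and the keys of $\mathcal A_\lambda\cup\mathcal B_{\lambda-1}$.

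Lemma 1(b) gives

$$H(C_\lambda)=H(C_\lambda\mid Z_\lambda)=L+g+2,\qquad H(I_\lambda\mid Z_\lambda,C_\lambda)=p. \tag{11}$$

All broadcasts below come from the same placement, with independent delivery randomness. Unless specified otherwise, the users of each helper request files in $\{1,2\}$, with both files requested.

Let $X^0$ be a broadcast for the base association. Let $X^1$ be a broadcast for the association in which every $\mathcal B_\nu$ moves to helper $\nu+1$. Put $Y_0=(X^0,X^1,W^1,W^2)$. By Lemma 1(a), $(Y_0,Z_1)$ determines $C_1$. Together with (7) and (11), this gives

$$H(Y_0)\ge L+g+2,\qquad H(Y_0\mid Z_\nu,C_\nu)\le2\epsilon\quad\text{for all }\nu. \tag{12}$$

For $1\le\lambda\le\Lambda-1$, let $Y_\lambda$ consist of the following $q$ broadcasts.

1. *One broadcast for each guest block $\mathcal B\ne\mathcal B_{\lambda-1}$ of helper $\lambda$.* Suppose $\mathcal B\subseteq\mathcal A_\rho$. Starting from the base association, move $\mathcal B$ to helper $\lambda$. Then move $\mathcal B_\nu$ to helper $\nu+1$ for $\nu=\lambda,\lambda+1,\dots,\rho-1$, in cyclic order. Each helper involved loses one block and gains one, so the profile remains uniform.

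2. *$\lceil(N-2)/L\rceil$ broadcasts for the base association.* The users of helper $\lambda$ request the files $3,\dots,N$ in batches of $L$. Spare users in the last batch request file 1.

These broadcasts are mixed at every helper. By Lemma 1(a), given $(Z_\lambda,C_\lambda)$, the first kind reveals the remaining guest keys and the second kind reveals the remaining files. Thus $(Y_\lambda,Z_\lambda,C_\lambda)$ determines $I_\lambda$.

In each of these broadcasts, a helper $\nu\ne\lambda$ has only users from $\mathcal A_\nu\cup\mathcal B_{\nu-1}$, and they request only files 1 and 2. Hence (7) gives

$$H(Y_\lambda\mid Z_\nu,C_\nu)\le q\epsilon\qquad(\nu\ne\lambda). \tag{13}$$

Write $Y_{<\lambda}=(Y_0,\dots,Y_{\lambda-1})$. From (11)–(13),

$$
\begin{aligned}
H(Y_\lambda\mid Y_{<\lambda})
&\ge H(I_\lambda\mid Y_{<\lambda},Z_\lambda,C_\lambda)\\
&\ge p-H(Y_{<\lambda}\mid Z_\lambda,C_\lambda)\\
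&\ge p-[2+(\lambda-1)q]\epsilon .
\end{aligned}
$$

Summing over $\lambda=1,\dots,\Lambda-1$ and using (12),

$$H(Y_{<\Lambda})\ge L+g+2+(\Lambda-1)p-\Big[2(\Lambda-1)+\binom{\Lambda-1}{2}q\Big]\epsilon .$$

On the other hand, the last helper nearly determines all of these variables:

$$
\begin{aligned}
H(Y_{<\Lambda})&\le H(Z_\Lambda,C_\Lambda)+H(Y_{<\Lambda}\mid Z_\Lambda,C_\Lambda)\\
&\le M+L+g+2+[2+(\Lambda-1)q]\epsilon .
\end{aligned}
$$

Comparing the two bounds proves (10). ∎

**Theorem 2.** *For $L\le\ell\le K$,*

$$(\Lambda-1)(N+\ell-L-3)\ \le\ M^*_\ell(L)\ \le\ (\Lambda-1)(N+\ell-L-1).$$

*The placement giving the upper bound attains the minimum possible rate $\mathcal L_1$ for every allowed association.*

*Proof.* The upper bound and the last assertion follow from Theorem 1 and Lemma 1(c). For $\ell>L$, apply Lemma 2 with $g=1$ and $\epsilon=0$.

For $\ell=L$, repeat the proof of Lemma 2 with no guest blocks. Omit $X^1$ and the broadcasts of the first kind, and let $C_\lambda$ consist of $W^1,W^2,T_{\mathcal A_\lambda}$. Then $H(C_\lambda)=L+2$ and $p=N-2$. We obtain the stronger bound $M\ge(\Lambda-1)(N-2)$. ∎

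*Remark 1.* The argument for $\ell=L$ uses only one association, so its bound also holds when the keys are placed afterwards. In that model, Scheme B with $F=0$ and $e$ uniform of degree less than $\mathcal L_1$ attains rate $\mathcal L_1$ with $M=(\Lambda-1)(N-1)$. At the minimum rate and with $\ell=K$, the additional phase of [4] is thus worth $K-L$ library files, up to an error of two files.

*Remark 2.* For $N\ge K$, Theorem 1 multiplies the memory of [4] by $(N+K-1)/N<2$. For $N=K=\ell$, Theorem 2 shows that keeping the rate of [4] at $t=\Lambda-1$ requires a factor of at least $2-1/\Lambda-3/K$. The constant 2 is therefore best possible. For any $N\ge3$, that same point of [4] survives with no extra memory if $\ell\le L+1$, and does not survive if $\ell\ge L+4$.

**Theorem 3.** *Let $\Lambda\ge3$ and $L\le R\le K/(\Lambda-1)$, and put*

$$\overline M(R)=(N+K-1)\Big[\Lambda-1-\binom{\Lambda}{2}\frac{R-L}{L}\Big].$$

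*Then $\overline M(R)-3K\le M^*_K(R)\le\overline M(R)$. Consequently, $M^*_K(R)/\overline M(R)\ge1-6/(\Lambda-2)$.*

*Proof.* Memory sharing between $t=\Lambda-1$ and $t=\Lambda-2$ in Scheme A gives the upper bound.

For the lower bound, apply Lemma 2 with $\ell=K$, $g=L$ and $\epsilon=R-L\le L$. Here

$$p=(N+K-1)-(2L+1),\qquad q\le\frac{N+K-1}{L}-1 .$$

Since $2\Lambda-\binom\Lambda2\le3$, inequality (10) gives

$$M\ge\overline M(R)-(\Lambda-1)(2L+1)-3L\ge\overline M(R)-3K .$$

The last assertion follows from $\overline M(R)\ge K(\Lambda-2)/2$. ∎

These rates cover more than half of the memory range of Scheme A. The following bound handles smaller memories.

**Lemma 3.** *Let $\ell=K$ and $\mathcal L_j\ge2$, and put $n_j=K-K_{j-1}+(N-2-K_j)^+$. Then*

$$R(\mathcal L)\ge K_j-\frac{M}{n_j}\sum_{r=1}^j(r-1)\mathcal L_r. \tag{14}$$

*Proof.* Write $R=R(\mathcal L)$, and assume $R<K_j$, since otherwise there is nothing to prove. Put $E=(W^1,W^2)$, $T=T_{[K]}$, and

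$$\alpha_r=I(T;Z_{[r]}\mid E),\qquad \beta_r=I(W^3,\dots,W^N;Z_{[r]}\mid T,E).$$

By Lemma 1(b), $Z_1$ is independent of $(W,T)$. Hence

$$\alpha_r+\beta_r\le I(W,T;Z_{[r]})\le(r-1)M. \tag{15}$$

Take an association with $|\mathcal U_r|=\mathcal L_r$. Choose demands in $\{1,2\}$ so that $X$ is mixed at helpers $1,\dots,j$. Let $T_{<r}$ denote the keys of the users at the first $r-1$ helpers. For $r\le j$, Lemma 1(a) gives

$$H(X\mid Z_{[r-1]},E,T_{<r})\ge H(T_{\mathcal U_r}\mid Z_{[r]},E,T_{<r})+H(X\mid Z_{[r]},E,T_{<r+1}).$$

Summing, we obtain $R\ge\sum_{r\le j}H(T_{\mathcal U_r}\mid Z_{[r]},E,T_{<r})$.

Now average over a uniformly random association with these loads. Given $\mathcal U_1,\dots,\mathcal U_{r-1}$, the set $\mathcal U_r$ is a uniform subset of the remaining $K-K_{r-1}$ users. Their keys have joint entropy at least $K-K_{r-1}-\alpha_r$ given $(Z_{[r]},E,T_{<r})$.

Han's inequality states that a uniformly chosen $a$-subset of $b$ variables has, on average, at least $a/b$ of their joint conditional entropy. The $r$th term therefore has mean at least $\mathcal L_r\big(1-\alpha_r/(K-K_{r-1})\big)$. It follows that

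$$(K_j-R)(K-K_{j-1})\le\sum_{r\le j}\mathcal L_r\alpha_r. \tag{16}$$

If $N-2\ge K_j$, fix the association, and let the users of the first $j$ helpers request uniformly chosen distinct files from $\{3,\dots,N\}$. Condition on $(T,E)$ throughout. By (1), the same chain applies with requested files in place of keys, $N-2$ in place of $K$, and $\beta_r$ in place of $\alpha_r$. In particular,

$$(K_j-R)(N-2-K_j)^+\le\sum_{r\le j}\mathcal L_r\beta_r. \tag{17}$$

This inequality is trivial if $N-2<K_j$. Adding (16) and (17) and applying (15) proves (14). ∎

**Theorem 4.** *Let $\ell=K$ and $\mu=M/(N+K)$. Let $t$ be the largest element of $\{0,\dots,\Lambda-1\}$ with $t/(\Lambda-t)\le\mu$. For every profile with no entry equal to 1,*

$$\tfrac18R^s_t(\mathcal L)\le R^*(M,\mathcal L)\le R^s_t(\mathcal L).$$

*For the uniform profile, if $\mu>0$ is fixed and $\Lambda\to\infty$, then $\limsup R^s_t/R^*\le2$. Here $N\ge3$ and $L\ge2$ may vary arbitrarily with $\Lambda$.*

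*Proof.* Theorem 1 gives the upper bound. Write (3) as $\sum_r\omega_r\mathcal L_r$. The weights satisfy $0\le\omega_r\le1$, and the choice of $t$ gives

$$\sum_r\omega_r=\frac{\Lambda}{t+1}\le1+\frac1\mu. \tag{18}$$

Choose the largest $j$ such that $\mathcal L_j>0$, $K_{j-1}\le K/4$ and $(j-1)\mu\le3/7$. We show that $R^*\ge K_j/2$ and $R^s_t\le4K_j$.

For $j=1$, the first inequality follows from Lemma 1(c). For $j\ge2$, we have $2\le\mathcal L_j\le K/4$ and $K_j\le K/2$. Hence

$$n_j\ge\max\{3K/4,\,N\}\ge\tfrac37(N+K).$$

Because the loads are nonincreasing, $\sum_{r\le j}(r-1)\mathcal L_r\le(j-1)K_j/2$. Lemma 3 now gives

$$R^*\ge K_j\big(1-\tfrac76(j-1)\mu\big)\ge K_j/2 .$$

By the maximality of $j$, either $K_j>K/4$ or $j\mu>3/7$. In the first case, $R^s_t\le K\le4K_j$. In the second case, (18) gives $\sum_r\omega_r\le4j$, and so

$$R^s_t\le\sum_{r\le j}(\mathcal L_r-\mathcal L_j)+4j\mathcal L_j\le4K_j .$$

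For the asymptotic statement, take $j=\lfloor1/\mu\rfloor+1$. Since $n_j\ge N+K-(2j+1)L$, we have $n_j/(N+K)\to1$. Lemma 3 gives

$$\liminf \frac{R^*}{L}\ge j-\binom j2\mu\ge\frac12\Big(1+\frac1\mu\Big).$$

The last inequality is equivalent to $(1/\mu-j+1)(1/\mu-j)\le0$, which holds by the choice of $j$. Finally, (18) gives $R^s_t\le L(1+1/\mu)$. ∎

*Remark 3.* When users greatly outnumber files, removing the phase can increase the rate by an unbounded factor. Take $N=M=3$, $L\ge3$, $\ell=K$ and $\Lambda$ even. The scheme of [4], with $t=\Lambda/2$, serves the uniform profile at rate less than $2L$. In Theorem 4, these parameters give $t=0$. Every scheme with unit keys placed before the association therefore has rate at least $K/8=\Lambda L/8$.

*Remark 4.* The correlation between keys and helper contents in Section III is necessary. Suppose $\ell=K$ and the keys are jointly independent of the files and all helper contents, as they are in [4]. Then $\alpha_r=0$ in (16). Every profile with no entry equal to 1 has rate at least $K$, however large the helper caches are.

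## V. Conclusion

The additional key placement phase can be removed while keeping unit keys and the rates of [4], provided the helpers store shares of the key material. At the minimum rate, each user that a helper may have to accept beyond the average load costs one library file, up to two files in total. For $N\ge K$, the memory overhead relative to [4] is less than a factor of 2, and this constant is tight.

Our bounds do not give the exact tradeoff. The two-file gap in Theorem 2 and the constant factors in Theorem 4 remain open, and the lower bounds do not cover user caches larger than one file.
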